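# Triality in variational problems with a definite quadratic strain: exactness of the mini-max principle and a replacement for double-min duality

Claude

*Autonomous unpublished manuscript*

This paper determines when the mini-max branch of Gao's triality theorem is exact for the problem
$$\inf\{W(\Lambda u-\mu)-F(u)\}.$$
Here $W$ is convex and continuous, $F$ is linear, and $\Lambda u=q(\nabla u)$ is quadratic in the gradient. We assume that $q$ is definite, meaning that some linear combination of its components has a positive definite quadratic part. Each of the following statements, required for all energies, loads and boundary conditions, is proved equivalent to one algebraic rank-one condition on $q$: there is no duality gap; every global minimizer has a stress with non-negative gap function; every strong local minimizer is global. A stronger algebraic condition characterizes the operators for which every weak local minimizer is global. For the Cauchy–Green strain of maps from $\mathbb R^n$ to $\mathbb R^m$, the two conditions are $m\ge n$ and $m>n$. The other two branches are decided for smooth Dirichlet problems with positive definite moduli, a uniformly negative gap function and Hölder neighbourhoods. There, double-max duality holds, double-min duality never occurs, and local minimizers are characterized by a min-sup principle over equilibrated stresses.

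**Keywords:** triality; complementary energy; gap function; duality gap; laminate; local minimizer; finite deformation theory.

## 1. Introduction

We consider the non-convex variational problem
$$P(u)=W(\Lambda u-\mu)-F(u)\to\min,\qquad \Lambda u=q(\nabla u),$$
for maps $u:\Omega\subset\mathbb R^n\to\mathbb R^m$, where $q$ is a vector-valued quadratic polynomial. The model case is
$$P(u)=\int_\Omega \tfrac12|q(\nabla u)-\mu|^2\,dx-\int_\Omega f\cdot u\,dx, \tag{1}$$
which contains the double-well bar and a St Venant–Kirchhoff solid.

The triality theorem of Gao (1998, Theorems 8 and 9) sorts the critical points of this problem by the sign of the complementary gap function of Gao & Strang (1989). For a non-negative gap function, it pairs a minimizer of $P$ with a maximizer of the complementary energy $P^*$. For a negative one, it pairs two maximizers or two minimizers. Counterexamples to the latter statements were given by Strugariu, Voisei & Zălinescu (2011) and, for a variational problem of elasticity, by Voisei & Zălinescu (2012). The corrected versions of Gao & Wu (2011) and Zălinescu (2018) are finite-dimensional. In the former, double-min duality holds at non-degenerate critical points when the primal and dual dimensions agree. Gao (2014) lists the identification of local minimizers in three-dimensional problems as open.

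The mini-max branch is correct, but it is only a sufficient criterion (see also Gao, Neff, Roventa & Thiel 2017). It gives no information unless a critical point with non-negative gap function exists.

More is known for the Cauchy–Green strain with $m\ge n$. Pipkin (1994) and Le Dret & Raoult (1995) found a formula for the relaxed energy density which shows that it is convex, and the latter authors showed that the formula can fail for $m<n$. Henrion, Korda, Kružík & Sehnalová (2026) proved that a convex measure relaxation has no gap for such energies, and more generally when the quasiconvex and convex envelopes agree. For membranes, non-negative stress is necessary for stability (Steigmann 1986). Envelopes of some other functions of quadratic forms were computed by Bousselsal & Brighi (1997).

The present paper treats every definite $q$ and identifies exactly those for which the mini-max principle holds unconditionally (Theorems 1 and 2). The sufficiency proof extends Pipkin's wrinkling construction, adding elementary strains one at a time as in Nash (1954). The algebraic condition is a rank-one analogue of the rounding directions used by Wang & Kılınç-Karzan (2024) for finite-dimensional quadratic programs.

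The main new step is necessity. The gap function can be non-negative without its integrand being so, because a variable stress may multiply a null Lagrangian. A computation of envelopes therefore does not decide the question. We show that whenever the condition fails, every domain carries a problem (1) with smooth data, a unique global minimizer and a strictly positive duality gap.

Section 2 gives the framework. Section 3 constructs the laminates and the critical points needed later. Section 4 proves the extremum principles, ending with the negative-gap case for smooth Dirichlet problems (Theorem 3). Section 5 applies them to finite deformations, and Section 6 records their limits.

## 2. Primal and dual problems and framework

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain and let $\mathbb M=\mathbb R^{m\times n}$. Let $q:\mathbb M\to\mathbb R^k$ be a polynomial of degree two, so that
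$$q(A+H)=q(A)+Dq(A)H+Q(H),\qquad Dq(A)H=Dq(0)H+2Q(A,H).$$
Here $Q(\cdot,\cdot)$ is symmetric and bilinear, and $Q(H)=Q(H,H)$. Throughout the paper we assume definiteness:

**(A1)** There is $\sigma_+\in\mathbb R^k$ such that $\sigma_+\cdot Q(H)>0$ for all $H\ne0$.

We write $(A,H)_+=\sigma_+\cdot Q(A,H)$, $|H|_+^2=(H,H)_+$ and $\|v\|_+^2=\int_\Omega|\nabla v|_+^2\,dx$. By (A1),
$$|A|^2\le C(1+|q(A)|)\qquad\forall A\in\mathbb M. \tag{2}$$

With $\Omega$ and $q$ fixed, *data* consist of the following.

- An exponent $p\in[2,\infty)$. The strain space is $\mathcal E=L^{p/2}(\Omega;\mathbb R^k)$, with dual $\mathcal E^*$ and pairing $\langle\cdot,\cdot\rangle$.
- A closed set $\Gamma_u\subset\partial\Omega$ and a map $u_0\in W^{1,p}(\Omega;\mathbb R^m)$. The admissible set is $\mathcal U_a=u_0+\mathcal U_0$, where $\mathcal U_0$ is the $W^{1,p}$-closure of the Lipschitz maps vanishing on $\Gamma_u$.
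- A continuous convex functional $W:\mathcal E\to\mathbb R$, a parameter $\mu\in\mathcal E$, and a continuous linear functional $F$ on $W^{1,p}$.

Put $W_\mu(e)=W(e-\mu)$ and $B_u=Dq(\nabla u)$, and let $W_\mu^*$ be the Fenchel conjugate of $W_\mu$. The potential energy, the Lagrangian and the gap function are
$$P(u)=W_\mu(\Lambda u)-F(u),\qquad L(u,\sigma)=\langle\sigma,\Lambda u\rangle-W_\mu^*(\sigma)-F(u),\qquad G(v,\sigma)=\langle\sigma,Q(\nabla v)\rangle.$$
The Fenchel–Young inequality gives
$$L(u,\sigma)\le P(u),\quad\text{with equality if and only if }\sigma\in\partial W_\mu(\Lambda u). \tag{3}$$
We say that $\sigma$ is *in equilibrium with* $u$ if
$$\langle\sigma,B_u\nabla v\rangle=F(v)\qquad\forall v\in\mathcal U_0. \tag{4}$$
A pair $(\bar u,\bar\sigma)$ is a *critical point* if it satisfies (4) and $\bar\sigma\in\partial W_\mu(\Lambda\bar u)$. For such a pair,
$$L(\bar u+v,\sigma)=L(\bar u,\sigma)+\langle\sigma-\bar\sigma,B_{\bar u}\nabla v\rangle+G(v,\sigma). \tag{5}$$

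As in Theorems 3 and 4 of Gao (1998), the sign of the gap function means the sign of the whole quadratic form $G(\cdot,\sigma)$. We set
$$\mathcal E_+^*=\{\sigma\in\mathcal E^*\mid G(v,\sigma)\ge0\ \ \forall v\in\mathcal U_0\},\qquad P^*(\sigma)=\inf_{u\in\mathcal U_a}L(u,\sigma)\quad(\sigma\in\mathcal E_+^*).$$

**PROBLEM 1** Minimize $P$ over $\mathcal U_a$.

**PROBLEM 2** Maximize $P^*$ over $\mathcal E_+^*$.

By (3), $\sup P^*\le\inf P$.

**DEFINITION 1** A point $\bar u\in\mathcal U_a$ is a *strong local minimizer* if $P(\bar u)\le P(\bar u+v)$ for all $v\in\mathcal U_0$ with $\|v\|_\infty+\|\nabla v\|_p$ small enough. It is a *weak local minimizer* if this holds whenever $\|v\|_\infty+\|\nabla v\|_\infty$ is small enough.

Local minimizers for the $L^\infty$ norm and for the $W^{1,p}$ norm are both strong local minimizers in this sense.

The operator enters the theory through the sets
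$$\Sigma=\operatorname{conv}\{Q(H)\mid |H|_+=1\},\qquad K=\{tS\mid t\ge0,\ S\in\Sigma\}.$$
The set $\Sigma$ is compact and lies in the hyperplane $\sigma_+\cdot S=1$, so $K$ is a closed convex cone.

**DEFINITION 2** The operator satisfies **(R)** if, for every $A\in\mathbb M$ and every extreme point $S$ of $\Sigma$, there is a rank-one matrix $H$ with
$$Q(H)=S,\qquad Dq(A)H\in\mathbb RS.$$
It satisfies **(R₀)** if such an $H$ can always be found with $Dq(A)H=0$.

We use two standard facts on elliptic systems (see, for example, Giaquinta & Martinazzi 2012). Let $\Phi(x,H)=\mathbb A(x)H:H$ with $\mathbb A$ symmetric and continuous on $\bar\Omega$.

*Gårding's inequality.* An estimate
$$\int_\Omega\Phi(x,\nabla v)\,dx\ge c\|\nabla v\|_2^2-C\|v\|_2^2\qquad\forall v\in H_0^1 \tag{6}$$
with $c>0$ holds if and only if $\Phi(x,H)>0$ for all $x\in\bar\Omega$ and all rank-one $H$. For constant coefficients one can then take $C=0$.

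*Schauder's theorem.* Let $\partial\Omega$ be smooth, let $\mathbb A\in C^{0,\alpha}(\bar\Omega)$ with $0<\alpha<1$, and let (6) hold with $C=0$. Then $v\mapsto\operatorname{div}(\mathbb A\nabla v)$ is an isomorphism from $X$ onto $Y$, where
$$X=\{v\in C^{1,\alpha}(\bar\Omega;\mathbb R^m)\mid v=0\text{ on }\partial\Omega\},\qquad Y=\{\operatorname{div}g\mid g\in C^{0,\alpha}(\bar\Omega;\mathbb M)\},$$
and $Y$ carries the quotient norm.

## 3. Laminates and critical points

Under (R), any strain with values in $K$ can be added at the cost of a uniformly small displacement.

**LEMMA 1** Assume (R). Let $u\in W^{1,p}$, and let $S\in\mathcal E$ take values in $K$. There are Lipschitz maps $v_j$, compactly supported in $\Omega$, such that
$$\|v_j\|_\infty\to0,\qquad v_j\rightharpoonup0\ \text{ in }W^{1,p},\qquad\Lambda(u+v_j)\to\Lambda u+S\ \text{ in }\mathcal E.$$
If (R₀) holds and $\sigma_+\cdot S\le M^2$ a.e., one can also require $|\nabla v_j|_+\le2kM$ a.e.

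*Proof.* By (2), the weak convergence follows from the other two limits.

*Step 1.* Let $\Delta$ be an open cube, $A\in\mathbb M$, and $S=\rho^2S_0$, where $\rho>0$ and $S_0$ is an extreme point of $\Sigma$. Choose $H=a\otimes b$ with $Q(H)=S_0$ and $Dq(A)H=cS_0$. Multiplying by $\sigma_+$ gives $|H|_+=1$ and $|c|\le C(1+|A|)$. Under (R₀) we take $c=0$. We have
$$q(A+tH)=q(A)+(t^2+ct)S_0.$$
The equation $t^2+ct=\rho^2$ has roots $t_-<0<t_+$ with $|t_\pm|\le|c|+\rho$. Hence there is a periodic Lipschitz function $h$ with $h'\in\{t_-,t_+\}$ a.e. For $\psi\in C_c^\infty(\Delta;[0,1])$ put
$$v(x)=j^{-1}\psi(x)\,h(j\,b\cdot x)\,a.$$
Then $q(A+\nabla v)=q(A)+S$ a.e. on $\{\psi=1\}$, and for large $j$,
$$|\nabla v|_+\le2(|c|+\rho). \tag{7}$$
By choosing first $\psi$ and then $j$, we can make $\|v\|_\infty$ and the $L^{p/2}(\Delta)$ norm of $q(A+\nabla v)-q(A)-S$ arbitrarily small.

*Step 2.* Call $S$ *elementary* if it vanishes outside finitely many disjoint open cubes in $\Omega$ and has the form of Step 1 on each. Subdivide these cubes, and let $A(x)$ be the mean of $\nabla u$ on the small cube containing $x$. Let $v$ be the sum of the maps from Step 1 for the small cubes.

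By (7) and Jensen's inequality, $\|\nabla v\|_p$ is bounded independently of the subdivision. On the cubes,
$$\Lambda(u+v)-\Lambda u-S=[q(A+\nabla v)-q(A)-S]+2Q(\nabla u-A,\nabla v).$$
The last term is small in $\mathcal E$ for a fine subdivision, since $A\to\nabla u$ in $L^p$ there. The bracket is then made small by Step 1. This proves the lemma for elementary $S$, with the bound $2M$ under (R₀).

*Step 3.* A general $S$ is the limit in $\mathcal E$ of the step functions given by its means on grid cubes contained in $\Omega$, extended by zero. These take values in $K$ and inherit the bound on $\sigma_+\cdot S$. By the theorems of Minkowski and Carathéodory, each point of $\Sigma$ is a convex combination of at most $k$ extreme points. So each step function is a sum of $k$ elementary fields obeying the same bound. Apply Step 2 to these fields in turn, each time starting from the map already constructed. □

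The next lemma is the source of all the counterexamples. Given $\bar u$, write
$$e_v=\Lambda(\bar u+v)-\Lambda\bar u=B_{\bar u}\nabla v+Q(\nabla v).$$

**LEMMA 2** If (R) fails, there are $\bar u\in C^\infty(\bar\Omega;\mathbb R^m)$, $\sigma^0\in C^\infty(\bar\Omega;\mathbb R^k)$ and $\eta>0$ such that
$$\inf\{G(v,\sigma^0)\mid v\in C_c^\infty(\Omega;\mathbb R^m),\ \|v\|_+=1\}=0, \tag{8}$$
$$G(v,\sigma^0)+\tfrac12\|e_v\|_2^2\ge2\eta\|v\|_+^2\qquad\forall v\in W_0^{1,4}. \tag{9}$$
If (R) holds and (R₀) fails, the same is true with (9) restricted to sufficiently small $\|\nabla v\|_\infty$.

*Proof.* Fix a matrix $A$ at which the condition in question fails. The rank-one matrices $H$ with $|H|_+=1$ and $Dq(A)H\in\mathbb RQ(H)$ form a compact set, and so do those with $Dq(A)H=0$. Their images under $Q$ are therefore closed. By Straszewicz's theorem (Rockafellar 1970, Theorem 18.6), every extreme point of $\Sigma$ is a limit of exposed points. Hence the condition fails at $A$ for some exposed point $S$.

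After subtracting a multiple of $\sigma_+$ from an exposing functional, we obtain $\omega\in\mathbb R^k$ with $\omega\cdot S=0$ and $\omega\cdot S'>0$ for all $S'\in\Sigma\setminus\{S\}$. The form $\omega\cdot Q$ is positive semidefinite, and its null space is
$$N=\{H\mid Q(H)=|H|_+^2S\}.$$
This subspace is non-zero, because an extreme point of a convex hull belongs to the generating set.

*Case 1: (R) fails and $N$ contains a rank-one matrix $a\otimes b$.* Take $\bar u(x)=Ax$ and $\sigma^0=\omega$. The maps $j^{-1}\psi(x)\sin(j\,b\cdot x)\,a$, with $0\ne\psi\in C_c^\infty(\Omega)$ and $j\to\infty$, give (8) after normalization.

Let $\pi$ be the orthogonal projection of $\mathbb R^k$ onto $S^\perp$, and put $N'=\{H\in N\mid\pi Dq(A)H=0\}$. By the choice of $S$, this subspace contains no rank-one matrix. We claim that, for some $c>0$,
$$\omega\cdot Q(H)+\tfrac12|Dq(A)H+Q(H)|^2\ge c\operatorname{dist}^2(H,N')\qquad\forall H\in\mathbb M. \tag{10}$$

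By (A1) there is $R$ such that $|Dq(A)H+Q(H)|\ge|H|$ for $|H|\ge R$, which settles that range. For $|H|\le R$, write $H=H_1+H_2$ with $H_1\in N$ and $H_2\perp N$. Then $\omega\cdot Q(H)\ge c|H_2|^2$. Since $\pi Q(H_1)=0$, we also have $|\pi Q(H)|\le C|H_2|$. Therefore
$$\operatorname{dist}(H_1,N')\le C|\pi Dq(A)H_1|\le C\big(|Dq(A)H+Q(H)|+|H_2|\big),$$
and (10) follows.

The quadratic form $\operatorname{dist}^2(\cdot,N')$ is positive on rank-one matrices. Integrating (10) and using (6) with constant coefficients gives (9).

*Case 2: (R) fails and $N$ contains no rank-one matrix.* For small $\varepsilon>0$, the vector $\omega_1=\omega-\varepsilon\sigma_+$ satisfies $\omega_1\cdot Q\ge0$ on rank-one matrices. It also satisfies $\omega_1\cdot Q(H_0)<0$ for $0\ne H_0\in N$.

Take $0\le\chi\in C_c^\infty(\Omega)$ with $\chi\ne0$. Testing with a compactly supported map whose gradient equals $H_0$ on the support of $\chi$ shows that
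$$\lambda:=-\inf\{G(v,\chi\omega_1)\mid v\in C_c^\infty,\ \|v\|_+=1\}$$
is positive, and it is clearly finite. (This loss of positivity for variable coefficients is classical; see Zhang 1989.) Put $\sigma^0=\chi\omega_1+\lambda\sigma_+$. Then (8) holds, and $G(\cdot,\sigma^0)\ge0$ on $H_0^1$. Moreover $\sigma^0(x)\cdot Q(H)\ge\lambda|H|_+^2$ for rank-one $H$, so $G(\cdot,\sigma^0)$ satisfies (6).

Suppose that $w_j\in H_0^1$, $\|w_j\|_+=1$ and $G(w_j,\sigma^0)\to0$. Since $G(\cdot,\sigma^0)^{1/2}$ is a seminorm, $G(w_j-w_l,\sigma^0)\to0$ as $j,l\to\infty$. By Rellich's theorem and (6), a subsequence converges strongly in $H_0^1$ to a point of
$$Z=\{w\in H_0^1\mid\|w\|_+=1,\ G(w,\sigma^0)=0\}.$$
In particular, $Z$ is compact.

We next find a smooth $\bar u$ such that
$$B_{\bar u}\nabla w+tQ(\nabla w)\ne0\ \text{ in }L^1\qquad\forall w\in Z,\ \forall t\ge0. \tag{11}$$
Let $\phi:\mathbb R^n\to\mathbb R^m$ have components $\phi_l(y)=\sum_{i=1}^n\sin(ly_i)$. The entries of $\nabla\phi$ are periodic, have mean zero, and are linearly independent functions. Suppose that (11) fails for each of the maps $\bar u_j(x)=j^{-1}\phi(jx)$. Multiplying by $\sigma_+$, we obtain $w_j\in Z$ and $t_j\ge0$ with
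$$2(\nabla\phi(jx),\nabla w_j)_+=-\sigma_+\cdot Dq(0)\nabla w_j-t_j|\nabla w_j|_+^2\quad\text{a.e.}$$
Integration shows that $t_j$ is bounded. Along a subsequence, $t_j$ converges and $w_j\to w\in Z$, so the right-hand side converges in $L^1$. Hence $g_j=(\nabla\phi(jx),\nabla w)_+$ converges in $L^1$. Its weak limit is zero, so $\|g_j\|_1\to0$. Periodic averaging, however, gives
$$\|g_j\|_1\to(2\pi)^{-n}\int_\Omega\int_{(0,2\pi)^n}|(\nabla\phi(y),\nabla w(x))_+|\,dy\,dx.$$
This limit is positive, because the inner integral is positive wherever $\nabla w(x)\ne0$. The contradiction shows that some $\bar u=\bar u_j$ satisfies (11).

Suppose finally that (9) fails for this $\bar u$ and every $\eta>0$. Then there are $v_j=t_jw_j\in W_0^{1,4}$, with $t_j>0$ and $\|w_j\|_+=1$, such that
$$G(w_j,\sigma^0)\to0,\qquad\|B_{\bar u}\nabla w_j+t_jQ(\nabla w_j)\|_2\to0.$$
Multiplying the function in the second limit by $\sigma_+$ and integrating shows that $t_j$ is bounded. Along a subsequence, $t_j\to t$ and $w_j\to w\in Z$ in $H_0^1$. The limit in $L^1$ contradicts (11).

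*Case 3: (R) holds and (R₀) fails.* By (R), $N$ contains a rank-one matrix. Take $\bar u(x)=Ax$ and $\sigma^0=\omega$, so that (8) holds as in Case 1. By the choice of $S$, the form $\omega\cdot Q(H)+\frac12|Dq(A)H|^2$ is positive on rank-one matrices. By (6), its integral at $H=\nabla v$ is at least $3\eta\|v\|_+^2$ for some $\eta>0$. Since
$$|Dq(A)H+Q(H)|^2\ge|Dq(A)H|^2-C|H|^3,$$
inequality (9) follows for small $\|\nabla v\|_\infty$. □

## 4. Complementary extremum principles

**THEOREM 1** (Exact mini-max duality theorem) Under (A1), the following statements are equivalent.

(a) The operator satisfies (R).

(b) For all data, $\inf_{\mathcal U_a}P=\sup_{\mathcal E_+^*}P^*$.

(c) For all data, every global minimizer $\bar u$ of $P$ belongs to a critical point $(\bar u,\bar\sigma)$ with $\bar\sigma\in\mathcal E_+^*$.

(d) For all data, every strong local minimizer of $P$ is a global minimizer.

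If (R) holds and $\inf P$ is finite, the supremum in (b) is attained at a stress $\bar\sigma$ for which $\bar\sigma(x)\cdot Q$ is positive semidefinite a.e., whether or not $P$ has a minimizer. If (R) fails, then (b) and (c) both fail for a Dirichlet problem of the form (1) with smooth data and a unique global minimizer.

*Proof.* For $0\le t\le1$ we have
$$(1-t)\Lambda u+t\Lambda(u+v)=\Lambda(u+tv)+t(1-t)Q(\nabla v). \tag{12}$$

*(a) implies (b).* Let $I=\inf P$. By (3) we may assume $I>-\infty$. By (12), the set
$$\mathcal A=\{(u,e)\in\mathcal U_a\times\mathcal E\mid e-\Lambda u\in K\text{ a.e.}\}$$
is convex. Hence
$$g(z)=\inf\{W_\mu(e+z)-F(u)\mid(u,e)\in\mathcal A\}$$
is a convex function on $\mathcal E$. It is bounded above near $0$, and Lemma 1 gives $g(0)=I$. So $g$ is continuous at $0$ and has a subgradient $\bar\sigma\in\mathcal E^*$ there. Consequently
$$W_\mu(e)-F(u)\ge I+\langle\bar\sigma,e-\Lambda u-S\rangle \tag{13}$$
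for all $u\in\mathcal U_a$, all $e\in\mathcal E$ and all $K$-valued $S\in\mathcal E$.

Scaling $S$ shows that $\langle\bar\sigma,S\rangle\ge0$. Taking $S=Q(H)$ on an arbitrary measurable set and $S=0$ elsewhere, we find that $\bar\sigma(x)\cdot Q\ge0$ a.e. In particular $\bar\sigma\in\mathcal E_+^*$. Taking $S=0$ in (13) and optimizing over $e$ gives $L(u,\bar\sigma)\ge I$ for all $u\in\mathcal U_a$. Thus $P^*(\bar\sigma)=I$.

*(a) implies (c).* For a global minimizer $\bar u$ and this $\bar\sigma$,
$$I=P^*(\bar\sigma)\le L(\bar u,\bar\sigma)\le P(\bar u)=I.$$
By (3), $\bar\sigma\in\partial W_\mu(\Lambda\bar u)$. Also $\bar u$ minimizes $L(\cdot,\bar\sigma)$, which gives (4).

*(a) implies (d).* Suppose that $P(\bar u+v)<P(\bar u)$ for some $v\in\mathcal U_0$. By density we may take $v$ Lipschitz. For $0<t<1$, apply Lemma 1 to $\bar u+tv$ and $S=t(1-t)Q(\nabla v)$. By (12) and the continuity and convexity of $W$,
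$$\lim_{j\to\infty}P(\bar u+tv+v_j)\le(1-t)P(\bar u)+tP(\bar u+v)<P(\bar u). \tag{14}$$
A diagonal choice with $t\to0$ gives $u_l\in\mathcal U_a$ such that $P(u_l)<P(\bar u)$, $\|u_l-\bar u\|_\infty\to0$ and $\Lambda u_l\to\Lambda\bar u$ in $\mathcal E$.

By (2), the functions $|\nabla u_l|^p$ are equi-integrable and $\nabla u_l\rightharpoonup\nabla\bar u$ in $L^p$. Therefore
$$\|u_l-\bar u\|_+^2=\langle\sigma_+,\Lambda u_l-\Lambda\bar u\rangle-\langle\sigma_+,B_{\bar u}\nabla(u_l-\bar u)\rangle\to0.$$
Vitali's theorem gives $\nabla u_l\to\nabla\bar u$ in $L^p$. So $\bar u$ is not a strong local minimizer.

*If (a) fails, so do (b), (c) and (d).* Take $\bar u$, $\sigma^0$ and $\eta$ from Lemma 2. Consider (1) with $p=4$, $\Gamma_u=\partial\Omega$, $u_0=\bar u$ and
$$\bar\sigma=\sigma^0-\eta\sigma_+,\qquad\mu=\Lambda\bar u-\bar\sigma,\qquad f=-\operatorname{div}(B_{\bar u}^T\bar\sigma). \tag{15}$$
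Then $(\bar u,\bar\sigma)$ is a critical point, and (9) gives
$$P(\bar u+v)-P(\bar u)=G(v,\bar\sigma)+\tfrac12\|e_v\|_2^2\ge\eta\|v\|_+^2. \tag{16}$$
So $\bar u$ is the unique global minimizer. By (8) there is $v_0\in C_c^\infty$ with $G(v_0,\bar\sigma)<0$. Since $\partial W_\mu(\Lambda\bar u)=\{\bar\sigma\}$, statement (c) fails.

For $\sigma\in\mathcal E_+^*$ we have
$$P^*(\sigma)\le L(\bar u,\sigma)=P(\bar u)-\tfrac12\|\sigma-\bar\sigma\|_2^2.$$
The set $\mathcal E_+^*$ is closed in $L^2$ and does not contain $\bar\sigma$. Hence (b) fails.

For (d), let $t_0=\|e_{v_0}\|_2$, which is positive by (16). Choose $0<\varepsilon<t_0$ with $G(v_0,\bar\sigma)+\varepsilon t_0<0$. Replace $W$ by the continuous convex functional
$$\tilde W(\bar\sigma+e)=\langle\bar\sigma,e\rangle+\gamma(\|e\|_2),\qquad\gamma(t)=\int_0^t\min(s,\varepsilon)\,ds+\big(\max(t-t_0,0)\big)^2.$$
The new potential energy satisfies
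$$\tilde P(\bar u+v)-\tilde P(\bar u)=G(v,\bar\sigma)+\gamma(\|e_v\|_2).$$
This agrees with the difference in (16) for small $\|\nabla v\|_4$, and it is negative at $v=v_0$. Thus $\bar u$ is a strong local minimizer of $\tilde P$ that is not global. □

**THEOREM 2** (Weak minimizer theorem) Under (A1), the operator satisfies (R₀) if and only if, for all data, every weak local minimizer of $P$ is a global minimizer.

*Proof.* Assume (R₀), and let $\bar u$ fail to be a global minimizer. In (14), the last assertion of Lemma 1 allows $\|\nabla v_j\|_\infty\le C\sqrt t\,\|\nabla v\|_\infty$. Taking $t$ small and then $j$ large shows that $\bar u$ is not a weak local minimizer.

Conversely, if (R) fails, Theorem 1 provides a strong, hence weak, local minimizer that is not global. If (R) holds and (R₀) fails, use the last assertion of Lemma 2 with the data (15). Then (16) holds for small $\|\nabla v\|_\infty$, so $\bar u$ is a weak local minimizer. Its only stress $\bar\sigma$ lies outside $\mathcal E_+^*$ by (8). By Theorem 1(c), $\bar u$ is not global. □

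The first branch of the triality theorem thus becomes an equivalence.

**COROLLARY 1** Assume (A1) and (R). Let $W$ be Gâteaux differentiable and let $(\bar u,\bar\sigma)$ be a critical point. Then
$$\bar u\text{ is a strong local minimizer}\iff\bar u\text{ is a global minimizer}\iff G(\cdot,\bar\sigma)\ge0\text{ on }\mathcal U_0,$$
and in this case $P(\bar u)=P^*(\bar\sigma)=\max P^*$. Under (R₀), "strong" may be replaced by "weak".

*Proof.* If $\bar\sigma\in\mathcal E_+^*$, then (3) and (5) give $P^*(\bar\sigma)=P(\bar u)$, so both points are optimal. This is the argument of Gao & Strang (1989). The other implications follow from Theorems 1 and 2, since $\bar\sigma$ is the only subgradient. □

We turn to a negative gap function. Condition (R) is no longer needed, but we require regularity.

**(A2)** The boundary is smooth and $\Gamma_u=\partial\Omega$. The energies are $W(e)=\int_\Omega V(e)\,dx$ and $F(u)=\int_\Omega f\cdot u\,dx$, where $V\in C^\infty(\mathbb R^k)$, $D^2V$ is positive definite everywhere, and $f\in L^2$. For some $0<\alpha<1$ we have $\mu\in C^{0,\alpha}(\bar\Omega)$, and $(\bar u,\bar\sigma)\in C^{1,\alpha}(\bar\Omega)\times C^{0,\alpha}(\bar\Omega)$ is a critical point. For some $c_0>0$,
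$$G(v,\bar\sigma)\le-2c_0\|\nabla v\|_2^2\qquad\forall v\in H_0^1.$$

Here $W$ is evaluated only at bounded strains, so no growth condition is imposed. We have $\bar\sigma=DV(\Lambda\bar u-\mu)$ and $W_\mu^*(\sigma)=\int_\Omega(V^*(\sigma)+\sigma\cdot\mu)\,dx$. Write $B=B_{\bar u}$.

Let $\mathcal N$ be a small $C^{0,\alpha}$-ball about $\bar\sigma$. Its members take values in a compact set near which $V^*$ is smooth with positive definite Hessian, and they satisfy $G(v,\sigma)\le-c_0\|\nabla v\|_2^2$. By (5), $L(\cdot,\sigma)$ has a unique maximizer $u_\sigma$ on $\bar u+H_0^1$. This is the only map in that space with which $\sigma$ is in equilibrium. Following Gao (1998, Theorem 4), we put
$$P^*(\sigma)=\max_uL(u,\sigma)=L(u_\sigma,\sigma)\qquad(\sigma\in\mathcal N).$$
We also define, with $\sup\emptyset=-\infty$,
$$\hat P(u)=\sup\{P^*(\sigma)\mid\sigma\in\mathcal N\text{ is in equilibrium with }u\}.$$

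**THEOREM 3** (Negative gap theorem) Assume (A1) and (A2). Let local extrema refer to the $C^{1,\alpha}$ norm on $\bar u+X$ and to the $C^{0,\alpha}$ norm on $\mathcal N$.

(a) $\bar u$ is a local maximizer of $P$ if and only if $\bar\sigma$ is a local maximizer of $P^*$.

(b) $\bar u$ is a local minimizer of $P$ if and only if it is a local minimizer of $\hat P$. The common value is $P^*(\bar\sigma)$.

(c) If $\bar u$ is a local minimizer of $P$, then $\bar\sigma$ is not a local minimizer of $P^*$. This holds for all $m$, $n$ and $k$.

No non-degeneracy of the second variation of $P$ is assumed.

*Proof.* Put $\sigma_u=DV(\Lambda u-\mu)$. The map $u\mapsto\sigma_u$ is continuous from $C^{1,\alpha}$ to $C^{0,\alpha}$. By (5), $v=u_\sigma-\bar u$ solves
$$2\langle\sigma,Q(\nabla v,\nabla\varphi)\rangle=-\langle\sigma-\bar\sigma,B\nabla\varphi\rangle\qquad\forall\varphi\in H_0^1.$$
By Schauder's theorem and the continuity of operator inversion, $u_\sigma\to\bar u$ in $C^{1,\alpha}$ as $\sigma\to\bar\sigma$. Also $P(\bar u)=P^*(\bar\sigma)$.

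(a) Both implications now follow from
$$P(u)=L(u,\sigma_u)\le P^*(\sigma_u),\qquad P^*(\sigma)=L(u_\sigma,\sigma)\le P(u_\sigma).$$

(b) The second inequality gives $\hat P\le P$, with equality at $\bar u$. So if $\bar u$ is a local minimizer of $\hat P$, it is one of $P$.

Conversely, let $\bar u$ be a local minimizer of $P$, and put $\mathbb C=D^2V(\Lambda\bar u-\mu)$. The second variation is non-negative, so by density
$$\langle\mathbb CB\nabla v,B\nabla v\rangle\ge-2G(v,\bar\sigma)\ge4c_0\|\nabla v\|_2^2\qquad\forall v\in H_0^1. \tag{17}$$
We now linearize the strain but not the energy, as in the Gauss–Newton method. Define a $C^1$ map $\Psi:(\bar u+X)\times X\to Y$ by
$$\Psi(u,v)=\operatorname{div}\big[B_u^TDV(\Lambda u+B_u\nabla v-\mu)-B^T\bar\sigma\big].$$
It vanishes at $(\bar u,0)$. Its derivative in $v$ there is $v\mapsto\operatorname{div}(B^T\mathbb CB\nabla v)$, an isomorphism by (17) and Schauder's theorem. The implicit function theorem gives, for $u$ near $\bar u$, a solution $v=v(u)$ of $\Psi(u,v)=0$ that tends to $0$ as $u\to\bar u$.

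The stress $\sigma=DV(\Lambda u+B_u\nabla v-\mu)$ then lies in $\mathcal N$ and is in equilibrium with $u$. By (4) and the equality case of the Fenchel–Young inequality,
$$P^*(\sigma)=L(u,\sigma)=W_\mu(\Lambda u+B_u\nabla v)-F(u+v).$$
Now $\Lambda u+B_u\nabla v=\Lambda(u+v)-Q(\nabla v)$, and $\sigma_{u+v}\in\mathcal N$ for $u$ close to $\bar u$. Convexity of $W$ therefore gives
$$\hat P(u)\ge P^*(\sigma)\ge P(u+v)-G(v,\sigma_{u+v})\ge P(u+v)\ge P(\bar u).$$

(c) Suppose that both points are local minimizers. For $s\in C^{0,\alpha}(\bar\Omega;\mathbb R^k)$ let
$$\|s\|_*=\sup\{\langle s,B\nabla v\rangle\mid v\in H_0^1,\ \|\nabla v\|_2=1\}.$$
By (5) and the lower bound on $D^2V^*$, there is $c_1>0$, independent of $s$, such that for small $t$,
$$P^*(\bar\sigma+ts)\le P^*(\bar\sigma)-c_1t^2\|s\|_2^2+\frac{t^2}{4c_0}\|s\|_*^2.$$
Hence
$$\|s\|_2\le C\|s\|_*\qquad\forall s\in C^{0,\alpha}(\bar\Omega;\mathbb R^k). \tag{18}$$
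On the other hand, (17) and (6) show that $B(x)(a\otimes b)\ne0$ for all $x\in\bar\Omega$ and all real $a,b\ne0$. In particular $k\ge m$.

If $n=1$, then $B(x)$ is an injective $k\times m$ matrix. For a constant vector $a\ne0$, the field $s=B(B^TB)^{-1}a$ is non-zero and satisfies $B^Ts=a$. So $\|s\|_*=0$, contradicting (18).

If $n\ge2$, we use exponential solutions, as in the Lopatinskii–Shapiro condition. Let $x_0$ maximize $|x|$ on $\bar\Omega$ and put $\nu=-x_0/|x_0|$. Then $\nu\cdot(x-x_0)>0$ on $\bar\Omega\setminus\{x_0\}$. For a complex $n$-vector $\zeta$, let $\beta(\zeta)$ be the $k\times m$ matrix of $a\mapsto B(x_0)(a\otimes\zeta)$. Fix a real vector $\xi\ne0$ orthogonal to $\nu$.

There is a number $z$ with $\operatorname{Im}z>0$ for which $\beta(\xi+z\nu)$ has rank less than $k$. If $k>m$, any such $z$ will do. If $k=m$, then $\det\beta(\xi+z\nu)$ is a real polynomial in $z$ with leading coefficient $\det\beta(\nu)\ne0$ and no real root, so it has a root in the upper half-plane.

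Put $\zeta=\xi+z\nu$, choose a complex vector $s_0\ne0$ with $s_0^T\beta(\zeta)=0$, and let
$$s_j(x)=\exp\big(\mathrm i\,j\,\zeta\cdot(x-x_0)\big)\,s_0.$$
Integration by parts gives $\int_\Omega s_j\cdot B(x_0)\nabla v\,dx=0$ for $v\in H_0^1$. Therefore
$$\Big|\int_\Omega s_j\cdot B\nabla v\,dx\Big|\le\|(B-B(x_0))^Ts_j\|_2\,\|\nabla v\|_2.$$
Since $|s_j|=|s_0|\exp(-j\operatorname{Im}z\ \nu\cdot(x-x_0))$, the probability measures $|s_j|^2dx/\|s_j\|_2^2$ concentrate at $x_0$ as $j\to\infty$. By continuity of $B$, the first factor on the right is $o(\|s_j\|_2)$. Whichever of $\operatorname{Re}s_j$ and $\operatorname{Im}s_j$ has the larger $L^2$ norm violates (18) for large $j$. □

## 5. Applications in finite deformation theory

The two conditions are easy to test on the usual strain measures.

**PROPOSITION 1** The following operators satisfy (A1). They satisfy (R) and (R₀) exactly in the cases shown.

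| Strain measure | $q(A)$ | (R) | (R₀) |
|---|---|---|---|
| right Cauchy–Green | $\frac12A^TA$ | $m\ge n$ | $m>n$ |
| left Cauchy–Green | $\frac12AA^T$ | $n\ge m$ | $n>m$ |
| first invariant | $\frac12\lvert A\rvert^2$ | always | $mn>1$ |
| fibre stretches | $(\lvert Ae_1\rvert^2,\dots,\lvert Ae_n\rvert^2)$ | always | $m>1$ |
| planar invariants, $m=n=2$ | $(\lvert A\rvert^2,\det A)$ | fails | fails |

*Proof.* In each row a linear combination of the components equals $|A|^2$, which gives (A1).

In the first row, $K$ is the cone of positive semidefinite matrices. Its extreme rays are spanned by the matrices $b\otimes b$, and $Q(H)$ lies on such a ray exactly when $H=a\otimes b$. For this $H$,
$$Dq(A)H=\tfrac12(A^Ta\otimes b+b\otimes A^Ta).$$
Thus (R) asks for $a\ne0$ with $A^Ta\in\mathbb Rb$. These are $n-1$ linear equations in $m$ unknowns, and they have a non-zero solution for all $A$ and $b$ exactly when $m\ge n$. Condition (R₀) asks for $A^Ta=0$, which gives $m>n$. The second row follows by transposition.

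In the third row $k=1$, so (R) holds. Condition (R₀) asks for a rank-one matrix orthogonal to $A$, and one exists for all $A$ exactly when $mn>1$.

In the fourth row $K=\mathbb R_+^n$. Its $i$-th extreme ray arises exactly from the matrices $H=a\otimes e_i$, for which $Dq(A)H=2(a\cdot Ae_i)e_i$. Both entries follow.

In the last row take $\sigma_+=(1,0)$. Then $\Sigma=\{1\}\times[-\frac12,\frac12]$, and rank-one matrices produce only its midpoint. □

For $\Lambda u=\frac12\nabla u^T\nabla u$ there are therefore three regimes.

- If $m>n$, as for membranes, every weak local minimizer is global.
- If $m=n$, as for solids and the double-well bar, every strong local minimizer is global, but a weak one need not be.
- If $m<n$, some problem of the form (1) has a positive duality gap.

By the last row of the table, a duality gap also occurs for the planar isotropic invariants.

For $m\ge n$, Theorem 1 can be written in terms of stresses alone. Let
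$$\mathcal T_a=\Big\{\tau\in L^{p/(p-1)}(\Omega;\mathbb M)\ \Big|\ \int_\Omega\tau:\nabla v\,dx=F(v)\ \ \forall v\in\mathcal U_0\Big\}.$$
For a symmetric matrix $T\ge0$ with pseudo-inverse $T^\dagger$, put $\kappa(\tau,T)=\frac12\operatorname{tr}(\tau T^\dagger\tau^T)$ if $\tau=\tau T^\dagger T$, and $\kappa(\tau,T)=+\infty$ otherwise.

**COROLLARY 2** Let $\Lambda u=\frac12\nabla u^T\nabla u$ with $m\ge n$, and let $\inf P$ be finite. Then
$$\inf_{\mathcal U_a}P=\max_{\tau\in\mathcal T_a,\ 0\le T\in\mathcal E^*}\Big\{\int_\Omega\tau:\nabla u_0\,dx-F(u_0)-W_\mu^*(T)-\int_\Omega\kappa(\tau,T)\,dx\Big\}.$$

*Proof.* For $T\ge0$, the functional $A\mapsto\frac12\int_\Omega\operatorname{tr}(ATA^T)\,dx$ is convex and continuous on $L^p$, and its conjugate is $\int_\Omega\kappa(\cdot,T)\,dx$. By the Fenchel–Rockafellar theorem (Ekeland & Temam 1976), the supremum of the braces over $\tau\in\mathcal T_a$ equals $P^*(T)$ and is attained when finite. Theorem 1 provides $T\ge0$ with $P^*(T)=\inf P$. □

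The functional in braces is the pure complementary energy of Gao (1998), extended to singular $T$. The hypothesis $\nabla\times(\tau T^{-1})=0$ of his Theorem 10 is not needed for the equality of values. For integral energies with standard growth, this corollary can also be derived from the relaxation formula of Pipkin (1994) and Le Dret & Raoult (1995).

Both kinds of local extremum in Theorem 3 occur. Take $m=n$, $q(A)=\frac12A^TA$, $V(e)=\frac12|e|^2$, $f=0$ and $\mu=(\frac12+\varepsilon)\,\mathrm{Id}$ with $\varepsilon>0$. Then $\bar u(x)=x$ and $\bar\sigma=-\varepsilon\,\mathrm{Id}$ form a critical point of the Dirichlet problem, and
$$P(\bar u+v)-P(\bar u)=\tfrac12\big\|\operatorname{sym}\nabla v+\tfrac12\nabla v^T\nabla v\big\|_2^2-\tfrac\varepsilon2\|\nabla v\|_2^2.$$
On $H_0^1$ we have $\frac12\|\nabla v\|_2^2\le\|\operatorname{sym}\nabla v\|_2^2\le\|\nabla v\|_2^2$. For $\varepsilon>1$, $\bar u$ is thus a local maximizer, and so is $\bar\sigma$. For $\varepsilon<\frac12$, $\bar u$ is a weak local minimizer and obeys the min-sup principle of Theorem 3(b). It is not a strong local minimizer, and $\bar\sigma$ is not a local minimizer of $P^*$.

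## 6. Concluding remarks

The corresponding results for concave $W$ follow by applying the theorems to $-P$.

Three restrictions remain. Assumption (A1) excludes semidefinite operators such as the von Kármán strain. The finiteness of $W$ excludes the constraint $\det\nabla u>0$, and for $m=n$ the laminates of Lemma 1 may reverse orientation. Theorem 3 concerns Dirichlet conditions and Hölder neighbourhoods, so it says nothing about the one-dimensional examples of Gao (1998), which have a free end.
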